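\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\step}[1]{\par\smallskip\noindent{\sc Step #1:} }

\begin{document}
\title{The minimal ground state of a two-phase conductor\\ to all orders in the contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Two conductors, with conductivities $1$ and $1+\eps$ and given volumes, are to be arranged in a domain so that the first Dirichlet eigenvalue is as small as possible. Conca, Dambrine, Mahadevan and Quintero approximated the optimal value within $O(\eps^3)$ by the minimum of a relaxed functional. We expand the optimal value itself. In a smooth domain and for almost every volume, we compute it up to $o(\eps^3)$. When the limiting interface is regular and avoids the boundary, we obtain the optimal value and the optimal designs to every order in $\eps$. This covers all small volumes of the better conductor, and it extends to rectangular boxes for all but finitely many volumes. In the square exactly one volume is excluded, and for that volume the expansion is false.

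\section{Introduction}

The arrangement of two conductors that gives the lowest ground state is a model problem of optimal design. Let $\Omega\subset\R^N$, $N\ge2$, be a bounded domain and let $0<m<|\Omega|$. After scaling, the two conductivities are $1$ and $1+\eps$. For a measurable set $B\subset\Omega$, let $\lambda_\eps(B)$ be the first eigenvalue of
\begin{equation}\label{evp}
-\dive\big((1+\eps\chi_B)\nabla u\big)=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
We study the optimal value
\[
\Lambda(\eps)=\inf\{\lambda_\eps(B)\,;\ |B|=m\}
\]
and the designs that approach it.

In a ball the infimum is attained by a radial set \cite{ALT,CMS}. For small $\eps$, Conca, Laurain and Mahadevan \cite{CLM} showed by a first order expansion that this set need not be a ball (see also \cite{MY}). Laurain \cite{Lau} then identified it in dimensions two and three. A related weighted problem is treated in \cite{MNP}.

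The ball is exceptional. Casado-D\'iaz \cite{CD1,CD2} proved that it is the only smooth, simply connected domain with connected boundary in which the infimum is attained. In other domains one must allow laminates of the two materials, following Murat and Tartar \cite{MT} and Cox and Lipton \cite{CL}. The relaxed problem has a solution, but the laminated zone is an unknown of a degenerate free boundary problem. For the analogous torsion problem, this zone was computed numerically in \cite{GKR}.

The closest work to ours is that of Conca, Dambrine, Mahadevan and Quintero \cite{CDMQ}. They expand $\lambda_\eps(B)$ to second order, uniformly in $B$, and relax the truncated expansion by the $H$-measure method of Allaire and Guti\'errez \cite{AG}. This gives a functional $\bar F$, depending on $\eps$, such that
\begin{equation}\label{old}
\Lambda(\eps)=\lambda_0+\eps\min\bar F+O(\eps^3).
\end{equation}
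Here $(\lambda_0,u_0)$ is the first Dirichlet eigenpair of $-\Delta$. The minimum of $\bar F$ is then computed numerically. Higher order terms of small amplitude homogenization are computed in \cite{Laz}, for prescribed periodic microstructures.

Our purpose is to carry out the minimization, and to do so beyond the accuracy of \eqref{old}. Expanding $\lambda_\eps(B)$ further does not achieve this. The optimal designs depend on $\eps$ in a singular way: the proportion of the better conductor drops from $1$ to $0$ across a layer of width $O(\eps)$ around a level set $\Gamma$ of $|\nabla u_0|$, and the layer pinches wherever $\nabla u_0$ is normal to $\Gamma$.

Section 2 contains preliminary expansions, valid in every bounded domain. In Section 3 we compute $\Lambda(\eps)$ up to $o(\eps^3)$, in every smooth domain and for almost every $m$ (Theorem \ref{third}). Section 4 contains the main result, Theorem \ref{main}: if $\Gamma$ is a regular level set that stays away from $\partial\Omega$, then
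\[
\Lambda(\eps)=\Lambda_0+\Lambda_1\eps+\dots+\Lambda_{n-1}\eps^{n-1}+O(\eps^n)\qquad\text{for every }n .
\]
The numbers $\Lambda_k$ are obtained by solving linear problems that do not depend on $\eps$, and a stability inequality locates all nearly optimal designs. The proof has two ingredients. The first is a flow of hypersurfaces, with the conductivity as time, which sweeps out the layer. The second is a Poincar\'e inequality that survives the loss of ellipticity in the layer. Section 5 treats boxes and shows that the regularity of $\Gamma$ cannot be dropped.

When $\Gamma$ meets a curved boundary, we do not go beyond the third order. We make no claim about the convergence of the series.

\section{Asymptotic expansion of the relaxed eigenvalue}

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and integrals without a domain are over $\Omega$. We take $u_0>0$ with $\|u_0\|=1$. The second Dirichlet eigenvalue of $-\Delta$ is $\lambda^1>\lambda_0$. The parameter $\eps>0$ is always small. Positive constants $c,C$ depend neither on $\eps$ nor on the design.

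Let
\[
\mathcal U=\Big\{\theta\in L^\infty(\Omega)\,;\ 0\le\theta\le1,\ \int\theta=m\Big\},\qquad
a_\eps(\theta)=\Big(1-\frac{\eps\theta}{1+\eps}\Big)^{-1}.
\]
Thus $a_\eps(\theta)$ is the harmonic mean of the two conductivities. Let $\lambda_\eps(\theta)$ be the first Dirichlet eigenvalue of $-\dive(a_\eps(\theta)\nabla\,\cdot)$, and let $u_\eps(\theta)$ be the eigenfunction with $\int u_\eps(\theta)u_0=1$. For $\theta=\chi_B$ we recover \eqref{evp}. We use the classical relaxation theorem \cite{CL,MT} (see also \cite{CD1}):
\begin{equation}\label{relax}
\Lambda(\eps)=\min_{\theta\in\mathcal U}\lambda_\eps(\theta).
\end{equation}

\subsection{Computation of the coefficients}

We have $a_\eps(\theta)=1+\sum_{j\ge1}\eps^ja_j$ with $a_j=\theta(\theta-1)^{j-1}$. For $k\geq1$, define $\lambda_k(\theta)\in\R$ and $u_k(\theta)\in H^1_0(\Omega)$ by $\int u_ku_0=0$ and
\begin{equation}\label{rec}
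\lambda_k=\sum_{j=1}^k\int a_j\nabla u_{k-j}\cdot\nabla u_0,\qquad
(-\Delta-\lambda_0)u_k=\sum_{j=1}^k\big(\dive(a_j\nabla u_{k-j})+\lambda_ju_{k-j}\big).
\end{equation}

\begin{proposition}\label{unif}
For every $n$, uniformly in $\theta\in\mathcal U$,
\[
\Big|\lambda_\eps(\theta)-\sum_{k<n}\eps^k\lambda_k(\theta)\Big|+\Big\|u_\eps(\theta)-\sum_{k<n}\eps^ku_k(\theta)\Big\|_{H^1}\le C_n\eps^n .
\]
Each $\lambda_k$ is continuous on $\mathcal U$ for the $L^1$ norm.
\end{proposition}

\begin{proof}
Consider the polynomial map
\[
(e,\lambda,w)\longmapsto-\dive\big((1+e)\nabla(u_0+w)\big)-\lambda(u_0+w)
\]
from $L^\infty\times\R\times(H^1_0\cap u_0^\perp)$ to $H^{-1}$. It vanishes at $(0,\lambda_0,0)$, where its derivative in $(\lambda,w)$ is invertible. The implicit function theorem gives an eigenpair that is analytic in $e\in L^\infty$ near $0$. For $e\ge0$ it is the first eigenpair, since the second eigenvalue is at least $\lambda^1$. Substituting $e=\sum\eps^ja_j$, where $|a_j|\le1$, gives \eqref{rec} and the estimate. The continuity of $\theta\mapsto(\lambda_k,u_k)\in\R\times H^1_0$ follows from \eqref{rec} by induction and dominated convergence.
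\end{proof}

\subsection{Reduction to the second order functional}

Put $g=|\nabla u_0|^2$. The functional of \cite[Theorem 3.1]{CDMQ} is
\[
\bar F(\theta)=\lambda_1(\theta)+\eps\lambda_2(\theta)=\int\theta g+\eps\int\big(\theta\,\nabla u_1(\theta)\cdot\nabla u_0-\theta(1-\theta)g\big).
\]
The map $\theta\mapsto u_1(\theta)$ extends to a linear map on $L^\infty$. We can write $\bar F(\theta)=(1-\eps)\int\theta g+\eps Q(\theta)$, where
\begin{equation}\label{Q}
\begin{split}
Q(\varphi)&=\int\varphi\,\nabla u_0\cdot\big(\nabla u_1(\varphi)+\varphi\nabla u_0\big)\\
&=\min_{v\in H^1_0\cap u_0^\perp}\big(\|\nabla v+\varphi\nabla u_0\|^2-\lambda_0\|v\|^2\big).
\end{split}
\end{equation}
Indeed the last functional is strictly convex and coercive on $H^1_0\cap u_0^\perp$, and its Euler equation is the one defining $u_1(\varphi)$. If $\varphi_j\rightharpoonup\varphi$ weakly-$*$, then $u_1(\varphi_j)\to u_1(\varphi)$ weakly in $H^1_0$ and strongly in $L^2$. So $Q$ is weakly-$*$ lower semicontinuous, and $\bar F$ attains its minimum on $\mathcal U$.

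The function $g$ is analytic in $\Omega$, and it is not constant. Otherwise, testing the equation of $u_0$ with $u_0^j$ would give $jg\le\lambda_0\|u_0\|_\infty^2$ for all $j$. The level sets of $g$ are therefore negligible, and there is a unique $\ell_0>0$ with $|\{g<\ell_0\}|=m$. We set
\[
\Omega^-=\{g<\ell_0\},\quad\Omega^+=\{g>\ell_0\},\quad\Gamma=\{x\in\Omega\,;\ g=\ell_0\},\quad\chi_0=\chi_{\Omega^-}.
\]
The design $\chi_0$ is the first order optimum found in \cite{CLM}, because
\begin{equation}\label{bath}
\lambda_1(\theta)-\lambda_1(\chi_0)=\int|\theta-\chi_0|\,|g-\ell_0|\qquad(\theta\in\mathcal U).
\end{equation}

\begin{proposition}\label{reduc}
For every $\Omega$ and every $m$, we have $\min\bar F=\bar F(\chi_0)+o(\eps)$ and
\[
\Lambda(\eps)=\lambda_0+\eps\min\bar F+\eps^3\lambda_3(\chi_0)+o(\eps^3).
\]
If $\theta_\eps$ minimizes $\bar F$, then $\lambda_\eps(\theta_\eps)=\Lambda(\eps)+o(\eps^3)$.
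\end{proposition}

\begin{proof}
Let $\theta_\eps$ minimize either $\bar F$ or $\lambda_\eps$. Comparison with $\chi_0$ gives $\lambda_1(\theta_\eps)\le\lambda_1(\chi_0)+C\eps$. By \eqref{bath}, $\theta_\eps\to\chi_0$ in $L^1$. Proposition \ref{unif} then yields $\bar F(\theta_\eps)\ge\bar F(\chi_0)+o(\eps)$ and
\[
\lambda_\eps(\theta_\eps)=\lambda_0+\eps\bar F(\theta_\eps)+\eps^3\lambda_3(\chi_0)+o(\eps^3).
\]
Applying these relations to both kinds of minimizers proves the claims.
\end{proof}

\section{Expansion of the minimum to third order}

In this section we assume:
\begin{itemize}
\item[(H1)] $\partial\Omega$ is of class $C^\infty$, and $\ell_0$ is a regular value of both $g|_\Omega$ and $g|_{\partial\Omega}$.
\end{itemize}
So $\Gamma$ is a smooth hypersurface, which may meet $\partial\Omega$ transversally. In a smooth domain, (H1) holds for almost every $m$ (see Section 5.2). On $\Gamma$ we put
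\[
\gamma=|\nabla g|,\qquad\nu_0=\nabla g/\gamma,\qquad q_0=\nabla u_0\cdot\nu_0,\qquad p_0=\nabla u_0-q_0\nu_0 .
\]
Let $\rho=\dist(\cdot,\partial\Omega)$. Lemma \ref{app} in the appendix gives
\begin{equation}\label{AP}
\nabla u_0\cdot\big(\nabla u_1(\chi_0)+\chi_0\nabla u_0\big)=A+(\chi_0-\tfrac12)P .
\end{equation}
Here $A\in C(\Omega)$ satisfies $|A|\le C\rho^{-1/4}$, and $P\in C^\infty(\overline\Omega)$ equals $|p_0|^2$ on $\Gamma$. Thus $A|_\Gamma$ is the mean of the two traces of the left-hand side. Define
\[
\bar A=\frac{\int_\Gamma A/\gamma}{\int_\Gamma1/\gamma},\qquad h=\frac{2(\bar A-A)}{\gamma},\qquad
\kappa=\frac12\int_\Gamma\gamma h^2+\frac16\int_\Gamma\frac{|p_0|^4}{\gamma}.
\]
These integrals converge, and $\int_\Gamma h=0$.

\begin{theorem}\label{third}
Under {\rm(H1)}, we have $\min\bar F=\bar F(\chi_0)-\kappa\eps^2+o(\eps^2)$. Consequently
\[
\Lambda(\eps)=\lambda_0+\eps\lambda_1(\chi_0)+\eps^2\lambda_2(\chi_0)+\eps^3\big(\lambda_3(\chi_0)-\kappa\big)+o(\eps^3).
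\]
\end{theorem}

The first term of $\kappa$ is gained by moving the interface by $\eps h$. The second is gained by mixing the materials around it.

\begin{proof}[Proof of Theorem \ref{third}]
By Proposition \ref{reduc}, it suffices to prove the first assertion. The bilinear form $\int\psi\nabla u_0\cdot\nabla u_1(\varphi)$ is symmetric by \eqref{rec}. If $\chi_0+\varphi\in\mathcal U$, then $\int\varphi=0$, and \eqref{AP} gives
\begin{equation}\label{diff}
\bar F(\chi_0+\varphi)-\bar F(\chi_0)=\int\varphi\big[(1-\eps)(g-\ell_0)+\eps E\big]+\eps Q(\varphi),
\end{equation}
where $E=2(A-\bar A)+(2\chi_0-1)P$. Near a compact part of $\Gamma$ we use the coordinates $x=y+d\,\nu_0(y)$, $y\in\Gamma$, and we put $z=d/\eps$.

\step1 \emph{The limit problem.} Call $f(y,z)$ a profile if $\vartheta=\chi_{\{z<0\}}+f$ takes its values in $[0,1]$. Set
\[
j(f)=\big[\gamma(z-h)+(2\chi_{\{z<0\}}-1)|p_0|^2\big]f+|p_0|^2f^2=\gamma(z-h)f-|p_0|^2\vartheta(1-\vartheta).
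\]
This expression is minimized at each point by the profile $f^*$ for which
\[
\vartheta^*=\min\Big(1,\max\Big(0,\frac12-\frac{\gamma(z-h)}{2|p_0|^2}\Big)\Big),
\]
with $\vartheta^*=\chi_{\{z<h\}}$ where $p_0=0$. We have $j(f^*)\le j(0)=0$ and $\int_\R f^*dz=h$. Split $f^*$ into $\chi_{\{z<h\}}-\chi_{\{z<0\}}$ and $\vartheta^*-\chi_{\{z<h\}}$. This gives
\[
\int_\R j(f^*)\,dz=-\frac{\gamma h^2}2-2|p_0|^2\int_h^\infty(\vartheta^*)^2dz=-\frac{\gamma h^2}2-\frac{|p_0|^4}{6\gamma}.
\]
Hence $\iint f^*=0$ and $\iint j(f^*)=-\kappa$, the integrals being over $\Gamma\times\R$.

\step2 \emph{Upper bound.} Let $f\in C_c^\infty(\Gamma\times(\R\setminus\{0\}))$ be a profile with $\iint f=0$. The function $\varphi=f(y,d/\eps)$ has integral $O(\eps^2)$. We multiply the positive or the negative part of $f$ by a factor $1-O(\eps)\le1$, so that $\chi_0+\varphi\in\mathcal U$. Let $\zeta$ be a fixed cut-off function with small support, equal to $1$ near $0$, and put
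\[
v=-\eps\,\zeta(d)\,q_0(y)\int_{-\infty}^{d/\eps}f(y,z)\,dz .
\]
Then $v=O(\eps)$ and $\nabla v+\varphi\nabla u_0=\varphi\,p_0(y)+O(\eps)$, uniformly. Both relations remain true after projecting $v$ on $u_0^\perp$. By \eqref{Q}, $Q(\varphi)\le\eps\iint|p_0|^2f^2+o(\eps)$. Therefore \eqref{diff} gives
\begin{equation}\label{limsup}
\limsup_{\eps\to0}\eps^{-2}\big(\min\bar F-\bar F(\chi_0)\big)\le\iint j(f).
\end{equation}
On profiles, the right-hand side is continuous for the $L^1$ norm with weight $|z|+\rho(y)^{-1/4}$. The profile $f^*$ has finite norm, because it is supported in $\{|z|\le C\rho^{-1/4}\}$ and $\int_\Gamma\rho^{-1/2}<\infty$. Approximate its positive and negative parts by smooth functions with compact support, and scale down the one with the larger integral. This shows that the right-hand side of \eqref{limsup} may be replaced by $-\kappa$.

\step3 \emph{Bounds on a minimizer.} By transversality,
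\[
|\{|g-\ell_0|<t,\ \rho<r\}|\le Ctr\qquad(t,r>0).
\]
Summing over dyadic ranges of $\rho$, we obtain, for each fixed $K$,
\begin{equation}\label{edge}
\int_{\{\rho<r\}}\big(K\eps\rho^{-1/4}-|g-\ell_0|\big)_+\le CK^2\eps^2\sqrt r .
\end{equation}
Let $\chi_0+\varphi_\eps$ minimize $\bar F$. The function $\varphi_\eps$ has the sign of $g-\ell_0$, and $|\varphi_\eps|\le1$. So, for a suitable $K$,
\begin{equation}\label{point}
\varphi_\eps\big[(1-\eps)(g-\ell_0)+\eps E\big]\ge\tfrac14|\varphi_\eps||g-\ell_0|-\big(K\eps\rho^{-1/4}-|g-\ell_0|\big)_+ .
\end{equation}
Since $\nabla u_0$ is bounded, $|Q(\varphi_\eps)|\le C\|\varphi_\eps\|^2\le C\int|\varphi_\eps|$. After increasing $K$, \eqref{point} remains true with $C\eps|\varphi_\eps|$ subtracted from its left-hand side. As \eqref{diff} is nonpositive, \eqref{edge} gives $\int|\varphi_\eps||g-\ell_0|\le C\eps^2$. Hence
\[
\|\varphi_\eps\|^2\le\int|\varphi_\eps|\le|\{|g-\ell_0|<\eps\}|+C\eps\le C\eps .
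\]
Thus $\varphi_\eps/\sqrt\eps$ is bounded in $L^2$ and tends to $0$ in $L^1$, so it tends weakly to $0$ in $L^2$. The map $u_1:L^2\to L^2$ is compact. Therefore $v_\eps=u_1(\varphi_\eps)$ satisfies $\|v_\eps\|=o(\sqrt\eps)$.

\step4 \emph{Lower bound.} Fix a small $r>0$ and put $S=(\Gamma\cap\{\rho>r\})\times(-R,R)$. Let $S_\eps$ be the image of $S$ under $(y,z)\mapsto y+\eps z\nu_0$. Choose $R$ so large that, for small $\eps$, the last term of \eqref{point} vanishes on $\{\rho\ge2r\}\setminus S_\eps$. By \eqref{edge}, the set $\Omega\setminus S_\eps$ contributes at least $-C\eps^2\sqrt r$ to the integral in \eqref{diff}.

Take a sequence $\eps\to0$ realizing the lower limit of $\eps^{-2}(\min\bar F-\bar F(\chi_0))$. We may assume that $\varphi_\eps(y+\eps z\nu_0)$ converges weakly-$*$ on $S$ to a profile $f$.

For $\phi\in C_c^\infty(S)$, let $\Psi=\phi(y,d/\eps)p_0(y)$. Since $p_0\cdot\nu_0=0$, the divergence of $\Psi$ is bounded, and its support has measure $O(\eps)$. So $\int\Psi\cdot\nabla v_\eps=-\int v_\eps\dive\Psi=o(\eps)$. By \eqref{Q},
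\begin{align*}
Q(\varphi_\eps)&\ge2\int\Psi\cdot(\nabla v_\eps+\varphi_\eps\nabla u_0)-\|\Psi\|^2-\lambda_0\|v_\eps\|^2\\
&=\eps\iint_S|p_0|^2(2\phi f-\phi^2)+o(\eps).
\end{align*}
We pass to the limit in \eqref{diff} and then let $\phi\to f$ in $L^2(S)$. Since $j(f)\ge j(f^*)$ and $j(f^*)\le0$, we get
\[
\liminf_{\eps\to0}\eps^{-2}\big(\min\bar F-\bar F(\chi_0)\big)\ge\iint_Sj(f)-C\sqrt r\ge-\kappa-C\sqrt r .
\]
Letting $r\to0$ ends the proof.
\end{proof}

\section{Expansion of the minimum to all orders}

We now strengthen (H1) to:
\begin{itemize}
\item[(H2)] $\partial\Omega$ is of class $C^\infty$, $\ell_0$ is a regular value of $g|_\Omega$, and $\ell_0\notin g(\partial\Omega)$.
\end{itemize}
Then $\Gamma$ is a compact hypersurface in $\Omega$, possibly disconnected. Nothing is assumed about the zeros of $p_0$. We use the norm
\[
\|f\|_*=\sup\Big\{\int f\phi\,;\ \|\phi\|_{W^{1,\infty}}\le1\Big\},
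\]
which induces the weak-$*$ topology on $\mathcal U$. We also put
\[
\Theta(s)=\frac{(1+\eps)s}{1+\eps s}\quad(0\le s\le1),\qquad\text{so that}\quad a_\eps(\Theta(s))=1+\eps s .
\]

\begin{theorem}\label{main}
Assume {\rm(H2)}. There are real numbers $\Lambda_k$, given by the recursion of Lemma \ref{formal}, such that for every $n\ge1$ and all sufficiently small $\eps$,
\begin{equation}\label{all}
\Big|\Lambda(\eps)-\sum_{k<n}\Lambda_k\eps^k\Big|\le C_n\eps^n .
\end{equation}
The same recursion gives an embedding $X$ of $\Gamma\times[0,1]$ onto a layer $L\subset\Omega$. It depends on $n$, is polynomial in $\eps$, and satisfies
\begin{equation}\label{shape}
X(y,s)=y+\eps\Big(h+(1-2s)\frac{|p_0|^2}\gamma\Big)\nu_0+O(\eps^2).
\end{equation}
Let $\bar\theta$ equal $\Theta(s)$ at $X(y,s)$. Outside $L$, let it equal $1$ on the side of $\Omega^-$ and $0$ on the side of $\Omega^+$. Then every $\theta\in\mathcal U$ satisfies
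\begin{equation}\label{stab}
\eps\int|\theta-\bar\theta|\dist(\cdot,L)+\eps^2\|\theta-\bar\theta\|_*^2\le C_n\big(\lambda_\eps(\theta)-\Lambda(\eps)+\eps^n\big).
\end{equation}
\end{theorem}

The coefficients $\Lambda_0,\dots,\Lambda_3$ are necessarily those of Theorem \ref{third}. Inequality \eqref{stab} applies in particular to classical designs $\theta=\chi_B$. It also shows that every minimizer in \eqref{relax} is within $O(\eps^{n/2-1})$ of $\bar\theta$ in the norm $\|\cdot\|_*$.

The construction is guided by the optimality conditions of \cite{MT,CL}. They say that, for some constant $\ell$, the flux $\sigma=a_\eps(\theta)\nabla u$ satisfies $|\sigma|^2\le\ell$ where $\theta>0$ and $|\sigma|^2\ge\ell$ where $\theta<1$. We solve these conditions to high order in Sections 4.1--4.3. They are only necessary conditions, so in Section 4.4 we compare the result with every other design.

\subsection{The equations of the layer}

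Consider embeddings $X(\cdot,s):\Gamma\to\Omega$, $s\in[0,1]$, close to the identity, with images $\Gamma_s$. Let $\nu$ be the unit normal to $\Gamma_s$ that is close to $\nu_0$. Let $\nabla_s$ and $\dive_s$ be the tangential operators on $\Gamma_s$, and put $\II=\nabla_s\nu$ and $H=\dive_s\nu$.

On $\Gamma_s$ the conductivity is $a=1+\eps s$. Two functions $U(y,s)$ and $q(y,s)$, also regarded as functions on $\Gamma_s$, represent the eigenfunction and the normal flux. The derivative $\partial_s$ is taken at fixed $y$. Given $\lambda\in\R$, set
\begin{gather*}
p=\nabla_sU,\qquad\sigma=ap+q\nu,\\
G=a\,p\cdot\nabla_sq-a^2\,\II(p,p)-q\,(Hq+\lambda U+a\dive_sp).
\end{gather*}
If the surfaces move with normal velocity $-W$, the eigenvalue equation takes the form
\begin{equation}\label{flow}
\partial_sX=-W\nu,\qquad\partial_sU=-\frac{Wq}a,\qquad\partial_sq=W(Hq+\lambda U)+a\dive_s(Wp).
\end{equation}

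\begin{lemma}\label{cons}
Equations \eqref{flow} imply $\frac12\partial_s|\sigma|^2=\eps a|p|^2-WG$. Moreover, $G=\gamma/2$ when $a=1$, $\lambda=\lambda_0$ and $(X,U,q)=(y,u_0,q_0)$.
\end{lemma}

\begin{proof}
The induced metric has $s$-derivative $-2W\II$. Hence
\[
\tfrac12\partial_s|p|^2=W\,\II(p,p)-a^{-1}p\cdot\nabla_s(Wq).
\]
It follows that
\begin{align*}
\tfrac12\partial_s(q^2+a^2|p|^2)={}&Wq(Hq+\lambda U+a\dive_sp)+aq\,p\cdot\nabla_sW+\eps a|p|^2\\
&+a^2W\,\II(p,p)-aW\,p\cdot\nabla_sq-aq\,p\cdot\nabla_sW .
\end{align*}
The two terms containing $\nabla_sW$ cancel, which proves the identity. Next, on $\Gamma$ we have
\begin{equation}\label{hess}
\begin{split}
D^2u_0(\nu_0,p_0)&=p_0\cdot\nabla_\Gamma q_0-\II(p_0,p_0),\\
D^2u_0(\nu_0,\nu_0)&=-(Hq_0+\lambda_0u_0+\dive_\Gamma p_0).
\end{split}
\end{equation}
So in the stated case $G=D^2u_0(\nu_0,\nabla u_0)=\gamma/2$.
\end{proof}

Because of this cancellation, the condition that $|\sigma|$ be constant across the layer is an algebraic equation for $W$:
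\begin{equation}\label{speed}
W=\frac{\eps a|p|^2}{G}.
\end{equation}
Since $G$ is close to $\gamma/2$, this velocity is nonnegative. Higher order corrections therefore cannot reverse the order of the surfaces near the zeros of $p_0$.

\subsection{Computation of the coefficients in \eqref{all}}

Put $(s^+,a^+)=(0,1)$ and $(s^-,a^-)=(1,1+\eps)$. The further unknowns are two functions $u^\pm\in C^\infty(\overline\Omega)$ vanishing on $\partial\Omega$, a function $\eta\in C^\infty(\Gamma)$, and a number $\ell$. Let $\mathcal V(s)$ be the volume of the region obtained from $\Omega^-$ by moving $\Gamma$ to $\Gamma_s$. We require
\begin{gather}
-a^\pm\Delta u^\pm=\lambda u^\pm\ \text{ in }\Omega^\pm,\qquad\int_{\Omega^+}u^+u_0+\int_{\Omega^-}u^-u_0=1,\label{outer}\\
U=u^\pm(X),\quad q=a^\pm\,\nu\cdot\nabla u^\pm(X)\qquad\text{at }s=s^\pm,\label{match}\\
X(y,0)=y+\eta\nu_0,\qquad|\nabla u^+(X(y,0))|^2=\ell,\qquad\int_0^1\Theta'(s)\mathcal V(s)\,ds=m.\label{free}
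\end{gather}
The last relation is the volume constraint, written with the layer cake formula.

\begin{lemma}\label{formal}
The system \eqref{flow}, \eqref{speed}--\eqref{free} has a solution in formal power series of $\eps$, with smooth coefficients and with constant terms
\[
\lambda=\lambda_0,\quad\ell=\ell_0,\quad\eta=0,\quad u^\pm=u_0,\quad(X,U,q)=(y,u_0,q_0).
\]
The series $X$ begins as in \eqref{shape}. We denote the series $\lambda$ by $\sum_k\Lambda_k\eps^k$.
\end{lemma}

\begin{proof}
Nonlinear expressions are expanded by Taylor's formula. This applies to $1/G$ because $\gamma>0$. The constant terms solve the system at order $0$.

Let $k\ge1$, and call \emph{known} any quantity determined by the coefficients of order less than $k$. Denote by $w^\pm,\eta_k,\ell_k,X_k,U_k,q_k$ the coefficients of order $k$ of $u^\pm,\eta,\ell,X,U,q$.

By \eqref{speed}, the right-hand sides of \eqref{flow} carry a factor $\eps$. So $(X_k,U_k,q_k)$ equals its value at $s=0$ plus a known function. In particular, $X_k-\eta_k\nu_0$ is known. The unknown $\eta_k$ thus enters \eqref{match} in the same way at $s=0$ and at $s=1$, and it disappears when we subtract the two conditions. We are left with
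\begin{gather*}
(-\Delta-\lambda_0)w^\pm=\Lambda_ku_0+f^\pm\quad\text{in }\Omega^\pm,\\
w^+-w^-=j_0,\qquad\partial_{\nu_0}(w^+-w^-)=j_1\quad\text{on }\Gamma,
\end{gather*}
where $f^\pm,j_0,j_1$ are known and smooth. The Dirichlet condition holds on $\partial\Omega$, and $\sum_\pm\int_{\Omega^\pm}w^\pm u_0=0$.

We remove the jumps by subtracting a piecewise smooth function supported near $\Gamma$. The Fredholm alternative then determines $\Lambda_k$ and $w^\pm$. By regularity for transmission problems, $w^\pm$ is smooth on $\overline{\Omega^\pm}$. We extend it to a smooth function on $\overline\Omega$ that vanishes on $\partial\Omega$. The choice of the extension has no effect on the later steps.

At order $k$, the last two equations of \eqref{free} read
\[
\gamma\eta_k+2\nabla u_0\cdot\nabla w^+-\ell_k=\text{known},\qquad\int_\Gamma\eta_k=\text{known}.
\]
They determine $\ell_k$ and $\eta_k$, since $\int_\Gamma1/\gamma>0$. The conditions at $s=0$ then determine $(X_k,U_k,q_k)$. This completes the induction.

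It remains to compute the case $k=1$. We have $X_1=(\eta_1-sW_1)\nu_0$, with $W_1=2|p_0|^2/\gamma$. By \eqref{hess}, a normal displacement $\psi$ of $\Gamma$ changes $(u_0,\nu\cdot\nabla u_0)$, to first order, by
\[
\big(q_0\psi,\ -\psi(Hq_0+\lambda_0u_0)-\dive_\Gamma(\psi p_0)\big).
\]
For $\psi=-W_1$ this is exactly the increment prescribed by \eqref{flow}. Hence $j_0=0$ and $j_1=q_0$, the latter coming from the factor $a^-$. So $w^\pm=u_1(\chi_0)$ in $\Omega^\pm$. By \eqref{AP} and \eqref{free},
\[
\gamma\eta_1=\ell_1-2A+|p_0|^2,\qquad\int_\Gamma(\eta_1-W_1/2)=0 .
\]
Thus $\ell_1=2\bar A$ and $\eta_1=h+W_1/2$, which gives \eqref{shape}.
\end{proof}

\subsection{An approximate solution of the optimality conditions}

Fix $n\ge1$ and put $M=2n$. From now on constants may depend on $n$. Truncate all the series after degree $M$, and call $\bar\lambda,\bar\ell$ the truncations of $\lambda,\ell$. By Taylor's formula, \eqref{flow} with the velocity \eqref{speed} holds up to $O(\eps^{M+1})$ in every $C^j$ norm. The same is true of \eqref{match} and \eqref{free}.

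We make two corrections. First, we replace $X$ by $X-\eps^Ms\nu_0$, which opens the layer where it pinches. Second, we add to $U$ and $q$ functions that are affine in $s$ and of size $O(\eps^M)$, so that \eqref{match} holds exactly.

We recompute $\nu,p,G$ from the corrected triple, and we now \emph{define} $W=-\nu\cdot\partial_sX$. The corrections change $\eps a|p|^2\nu/G$ by $O(\eps^{M+1})$ only, and $\nu=\nu_0+O(\eps)$. Hence
\begin{equation}\label{W}
\begin{gathered}
\partial_sX=-\Big(\frac{\eps a|p|^2}G+\eps^M\Big)\nu+O(\eps^{M+1}),\\
c\,(\eps|p|^2+\eps^M)\le W\le C\eps .
\end{gathered}
\end{equation}
Relations \eqref{flow}, \eqref{speed} and \eqref{free} still hold up to $O(\eps^M)$ in every $C^j$ norm.

Each $\Gamma_s$ is a normal graph over $\Gamma$. Since $W>0$, its height is strictly decreasing in $s$. So $X$ is a diffeomorphism onto a layer $L$, in which $dx=W\,d\mathcal H^{N-1}|_{\Gamma_s}\,ds$. The rest of $\Omega$ consists of two open sets $\Omega^\pm_\eps$, obtained from $\Omega^\pm$ by moving $\Gamma$ to $\Gamma_{s^\pm}$.

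Define $\bar\theta$ as in Theorem \ref{main}, so that $\int\bar\theta=m+O(\eps^M)$. Set $\bar b=1/a_\eps(\bar\theta)$, $\omega=\dist(\cdot,L)$, and
\[
(\bar u,\bar\sigma)=(u^\pm,a^\pm\nabla u^\pm)\ \text{ in }\Omega^\pm_\eps,\qquad(\bar u,\bar\sigma)\circ X=(U,ap+q\nu).
\]
By \eqref{match}, $\bar u\in H^1_0(\Omega)$ and $\bar\sigma$ is continuous. Moreover, $(\bar u,\bar\sigma)=(u_0,\nabla u_0)+O(\eps)$ uniformly.

\begin{lemma}\label{resid}
We have
\begin{gather}
\|\nabla\bar u-\bar b\bar\sigma\|\le C\eps^n,\qquad\|\dive\bar\sigma+\bar\lambda\bar u\|_{H^{-1}}\le C\eps^M,\label{res}\\
\big||\bar\sigma|^2-\bar\ell\big|\le C(\omega+\eps^M)\ \text{ in }\Omega,\qquad\pm(|\bar\sigma|^2-\bar\ell)\ge c\,\omega-C\eps^M\ \text{ in }\Omega^\pm_\eps.\label{sign}
\end{gather}
\end{lemma}

\begin{proof}
The field $\nabla\bar u-\bar b\bar\sigma$ vanishes outside $L$, and it equals $(\partial_\nu\bar u-q/a)\nu$ in $L$. Write $\partial_sX=-W\nu+\mathbf t$, where $\mathbf t=O(\eps^{M+1})$ is tangential. The chain rule gives $\partial_sU=-W\partial_\nu\bar u+p\cdot\mathbf t$. Comparing with \eqref{flow}, we find $|\partial_\nu\bar u-q/a|\le C\eps^M/W$. Therefore, by \eqref{W},
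\[
\|\nabla\bar u-\bar b\bar\sigma\|^2\le C\int_0^1\!\!\int_{\Gamma_s}\frac{\eps^{2M}}W\,ds\le C\eps^M=C\eps^{2n} .
\]

Let $\phi\in C_c^\infty(\Omega)$. We differentiate the surface integral, use \eqref{flow}, and integrate by parts on $\Gamma_s$:
\begin{align*}
\frac d{ds}\int_{\Gamma_s}q\phi&=\int_{\Gamma_s}\Big((\partial_sq-\mathbf t\cdot\nabla_sq-WHq)\phi-Wq\,\partial_\nu\phi\Big)\\
&=-\int_{\Gamma_s}W(\bar\sigma\cdot\nabla\phi-\bar\lambda\bar u\phi)+O(\eps^M)\|\phi\|_{L^2(\Gamma_s)} .
\end{align*}
The trace inequality on $\Gamma_s$ is uniform in $s$ and $\eps$. Integration in $s$ thus gives
\[
\int_L(\bar\sigma\cdot\nabla\phi-\bar\lambda\bar u\phi)=\int_{\Gamma_0}q\phi-\int_{\Gamma_1}q\phi+O(\eps^M)\|\phi\|_{H^1}.
\]
By \eqref{match}, these two boundary terms cancel those of Green's formula in $\Omega_\eps^\pm$. The function $a^\pm\Delta u^\pm+\bar\lambda u^\pm$ is a polynomial in $\eps$ with smooth coefficients. Those of degree at most $M$ vanish in $\Omega^\pm$, hence to infinite order on $\Gamma$. So this function is $O(\eps^{M+1})$ in $\Omega_\eps^\pm$. This proves \eqref{res}.

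By \eqref{free} and the computation of Lemma \ref{cons}, $|\bar\sigma|^2=\bar\ell+O(\eps^M)$ in $L$. Also, $|a^\pm\nabla u^\pm|^2=g+O(\eps)$ in $C^1(\overline\Omega)$. In a fixed tubular neighborhood of $\Gamma$ we have $\partial_dg\ge c$, and there \eqref{sign} follows by integrating along normal lines from $\partial L$. Outside this neighborhood it follows from $|g-\ell_0|\ge c$.
\end{proof}

\subsection{Uniform lower bound}

Changing the design outside $L$ has a first order cost, by \eqref{sign}. Changing it inside $L$ has none, and there we shall control the gradient of the eigenfunction only in directions orthogonal to $\bar\sigma$. We therefore cross the layer along such a direction.

Let $Y(\cdot,s)$ be the vector field on $\Gamma$ defined by $D_yX\,Y=\eps qp/G$. Let $\Phi_s$ be its flow, and put $\hat X(y,s)=X(\Phi_s(y),s)$. This is another parametrization of $L$. It equals $y+O(\eps)$ in $C^1$, and its Jacobian is comparable to $W$. Here and below, the quantities of the layer are evaluated at the point $\hat X(y,s)$. By \eqref{W},
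\[
Z:=\partial_s\hat X=\frac\eps G\big(qp-a|p|^2\nu\big)+O(\eps^M).
\]
Consequently
\begin{equation}\label{Z}
|Z\cdot\bar\sigma|\le C\eps^M,\qquad|Z|^2\le C\eps W .
\end{equation}

With a fixed cut-off function $\zeta$ as in Section 3, define
\[
T^\pm(y+d\nu_0)=y+d\nu_0+\zeta(d)\big(\hat X(y,s^\pm)-y\big),
\]
and extend $T^\pm$ by the identity. These diffeomorphisms of $\overline\Omega$ are $O(\eps)$-close to the identity in $C^1$, and they map $\Omega^\pm$ onto $\Omega^\pm_\eps$. For a function $v$ on $\Omega$, we set $\tilde v=v\circ T^\pm$ in $\Omega^\pm$. This operation removes the layer and glues its two faces together.

\begin{lemma}\label{poinc}
Let $v\in H^1_0(\Omega)$ satisfy $\int\tilde vu_0=0$ and $\nabla v=\xi+\delta\bar\sigma$, where $\xi\in L^2(\Omega)^N$ and $\delta$ is a measurable function with $|\delta|\le\eps$. Put $D=\int|\delta|\omega$. Then
\[
\|v\|\le\Big(\frac1{\sqrt{\lambda^1}}+C\sqrt\eps\Big)\|\xi\|+C\sqrt{\eps D}+C\eps^M .
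\]
\end{lemma}

\begin{proof}
\step1 \emph{Inside the layer.} We have $\partial_s(v\circ\hat X)=Z\cdot\xi+\delta\,Z\cdot\bar\sigma$. Since the Jacobian of $\hat X$ is comparable to $W$, \eqref{Z} gives
\begin{equation}\label{J}
J:=\|\partial_s(v\circ\hat X)\|_{L^2(\Gamma\times(0,1))}\le C\sqrt\eps\,\|\xi\|+C\eps^M .
\end{equation}
The traces of $\tilde v$ on $\Gamma$ are $\tilde v^\pm=v\circ\hat X(\cdot,s^\pm)$. Integrating in $s$ and using $W\le C\eps$, we get
\begin{equation}\label{jump}
\|\tilde v^+-\tilde v^-\|_{L^2(\Gamma)}\le J,\qquad\|v\|_{L^2(L)}\le C\sqrt\eps\,\big(\|\tilde v^+\|_{L^2(\Gamma)}+J\big).
\end{equation}

\step2 \emph{Outside the layer.} In $\Omega\setminus\Gamma$ we have $\nabla\tilde v=\xi_1+\xi_2$, with
\[
\|\xi_1\|\le(1+C\eps)\|\xi\|,\qquad|\xi_2|\le C|\tilde\delta| .
\]
For $x\in\Omega^\pm$ we have $\dist(x,\Gamma)\le C\omega(T^\pm x)$. Hence $\int|\tilde\delta|\dist(\cdot,\Gamma)\le CD$.

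Let $\mathcal N=\{|d|<d_0\}$ be a fixed tubular neighborhood of $\Gamma$. A function $f$ on $\R$ with $0\le f\le\eps$ satisfies $(\int_\R f)^2\le4\eps\int_\R|t|f(t)\,dt$. We apply this on each normal segment, and we use $\tilde\delta^2\le\eps|\tilde\delta|$ outside $\mathcal N$. This gives
\begin{equation}\label{mixed}
\int_\Gamma\Big(\int_{-d_0}^{d_0}|\xi_2(y+t\nu_0)|\,dt\Big)^2+\int_{\Omega\setminus\mathcal N}|\xi_2|^2\le C\eps D .
\end{equation}
Every $\phi\in H^1(\Omega)$ satisfies $\int_\Gamma\sup_{|t|<d_0}|\phi(y+t\nu_0)|^2\le C\|\phi\|_{H^1}^2$. So \eqref{mixed} implies
\begin{equation}\label{dual}
\int|\xi_2||\phi|\le C\sqrt{\eps D}\,\|\phi\|_{H^1}.
\end{equation}
Integrating $\nabla\tilde v$ along the normal segments, we also obtain from \eqref{mixed}
\begin{equation}\label{trace}
\|\tilde v^+\|_{L^2(\Gamma)}\le C\big(\|\tilde v\|+\|\xi\|+\sqrt{\eps D}\big).
\end{equation}

\step3 \emph{Duality.} Let $\psi\in H^2\cap H^1_0(\Omega)$ solve $-\Delta\psi=\tilde v$. Then $\|\psi\|_{H^2}\le C\|\tilde v\|$. Since $\tilde v\perp u_0$, we also have $\|\nabla\psi\|\le\|\tilde v\|/\sqrt{\lambda^1}$. Green's formula in $\Omega^\pm$ gives
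\[
\|\tilde v\|^2=\int(\xi_1+\xi_2)\cdot\nabla\psi+\int_\Gamma(\tilde v^+-\tilde v^-)\,\partial_{\nu_0}\psi .
\]
By \eqref{jump} and \eqref{dual}, it follows that
\[
\|\tilde v\|\le\frac{1+C\eps}{\sqrt{\lambda^1}}\|\xi\|+C\sqrt{\eps D}+CJ .
\]
Finally, $\|v\|\le(1+C\eps)\|\tilde v\|+\|v\|_{L^2(L)}$. We conclude with \eqref{J}, \eqref{jump} and \eqref{trace}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\step1 \emph{Upper bound.} By \eqref{res}, $\bar u$ is bounded in $H^1_0$ and
\[
\int a_\eps(\bar\theta)|\nabla\bar u|^2=\int\bar\sigma\cdot\nabla\bar u+O(\eps^n)=\bar\lambda\|\bar u\|^2+O(\eps^n).
\]
A convex combination of $\bar\theta$ with the constant $0$ or $1$ belongs to $\mathcal U$ and differs from $\bar\theta$ by $O(\eps^M)$ in $L^\infty$. Using $\bar u$ in its Rayleigh quotient, we get from \eqref{relax}
\begin{equation}\label{upper}
\Lambda(\eps)\le\bar\lambda+C\eps^n .
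\end{equation}

\step2 \emph{Comparison with an arbitrary design.} Let $\theta\in\mathcal U$. Both $u_\eps(\theta)$ and $\bar u$ equal $u_0+O(\eps)$ in $L^2$, and so do their images under $v\mapsto\tilde v$. We can therefore choose a multiple $u=(1+O(\eps))u_\eps(\theta)$ such that $v=u-\bar u$ satisfies $\int\tilde vu_0=0$. Put
\[
b=\frac1{a_\eps(\theta)},\qquad\tau=\frac{\nabla u}b-\bar\sigma,\qquad\delta=b-\bar b=-\frac{\eps(\theta-\bar\theta)}{1+\eps},\qquad D=\int|\delta|\omega .
\]
Then $\nabla v=\xi+\delta\bar\sigma$, where $\xi=b\tau-(\nabla\bar u-\bar b\bar\sigma)$. In particular, $\|\xi\|\le\|\tau\|+C\eps^n$.

We have the pointwise identity
\[
b^{-1}|\nabla u|^2=b|\tau|^2+2\bar\sigma\cdot\nabla u-b|\bar\sigma|^2 .
\]
By \eqref{res},
\[
\int\bar\sigma\cdot\nabla u=\bar\lambda\int\bar uu+O(\eps^n),\qquad\int\bar b|\bar\sigma|^2=\bar\lambda\|\bar u\|^2+O(\eps^n).
\]
Combining these three relations, we obtain
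\begin{equation}\label{ident}
(\lambda_\eps(\theta)-\bar\lambda)\|u\|^2=\int b|\tau|^2-\bar\lambda\|v\|^2-\int\delta|\bar\sigma|^2+O(\eps^n).
\end{equation}

\step3 \emph{Coercivity.} We have $\delta\le0$ in $\Omega_\eps^+$, $\delta\ge0$ in $\Omega^-_\eps$, and $\int\delta=O(\eps^M)$. By \eqref{sign},
\[
-\int\delta|\bar\sigma|^2=-\int\delta\,(|\bar\sigma|^2-\bar\ell)+O(\eps^M)\ge cD-C\eps^M .
\]
Fix $\mu$ with $\lambda_0/\lambda^1<\mu<1$. Since $\bar\lambda\to\lambda_0$, Lemma \ref{poinc} and Young's inequality give
\[
\bar\lambda\|v\|^2\le\mu\|\tau\|^2+C\eps D+C\eps^{2n}.
\]
We insert both bounds in \eqref{ident}. As $b\ge1-\eps$ and $\|u\|=1+O(\eps)$, we find
\begin{equation}\label{lower}
\lambda_\eps(\theta)-\bar\lambda\ge c\,\big(\|\tau\|^2+\|v\|^2+D\big)-C\eps^n\qquad\text{for all }\theta\in\mathcal U .
\end{equation}
Together with \eqref{upper}, this proves \eqref{all}.

\step4 \emph{Stability.} By \eqref{upper} and \eqref{lower},
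\[
\|\tau\|^2+\|v\|^2+D\le C\big(\lambda_\eps(\theta)-\Lambda(\eps)+\eps^n\big).
\]
This bounds the first term of \eqref{stab}. For the second, let $\|\phi\|_{W^{1,\infty}}\le1$. Multiply $\delta\bar\sigma=\nabla v-\xi$ by $\phi\bar\sigma$ and use \eqref{res}:
\[
\int\delta|\bar\sigma|^2\phi=\int\bar\sigma\cdot\big(\nabla(\phi v)-v\nabla\phi-\phi\xi\big)=O\big(\|v\|+\|\tau\|+\eps^n\big).
\]
By \eqref{sign}, replacing $|\bar\sigma|^2$ by $\bar\ell$ on the left costs $O(D+\eps^M)$. Since $\bar\ell\ge c$ and $D\le C$, we get
\[
\|\delta\|_*^2\le C\big(\|\tau\|^2+\|v\|^2+D+\eps^{2n}\big).
\]
This completes the proof of \eqref{stab}.
\end{proof}

\section{Illustrations}

\subsection{The square and the cube}

These are the main numerical examples of \cite{CDMQ}. They are not smooth, and $\Gamma$ meets their boundary. Reflection removes both difficulties.

\begin{proposition}
In a rectangular box, the conclusions of Theorems \ref{third} and \ref{main} hold for all but finitely many $m$. In the unit square they hold for every $m\ne1/2$, whereas for $m=1/2$ the function $\Lambda$ has no Taylor expansion of order three at $0$.
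\end{proposition}

\begin{proof}
Let $\Omega=\prod_i(0,l_i)$ and $\mathbb T=\prod_i\R/2l_i\mathbb Z$. We extend designs evenly, and elements of $H^1_0(\Omega)$ oddly, in each variable. On odd functions, the Laplacian of $\mathbb T$ has the Dirichlet spectrum of $\Omega$. The function $g$ is analytic on $\mathbb T$, and an analytic function has finitely many critical values on a compact set \cite{SS}.

If $\ell_0$ is not one of these values, then $\{g=\ell_0\}$ is a compact hypersurface of $\mathbb T$, invariant under the reflections. The proofs of Sections 3 and 4 apply on $\mathbb T$, with no boundary and with $\rho\equiv1$, provided that they respect parity. They do: $U$ and $q$ are odd, $G$ and $W$ are even, and the maps $X$, $\hat X$, $T^\pm$ commute with the reflections. It suffices to take the extensions of $w^\pm$ odd and the approximations of $f^*$ even, which is achieved by averaging.

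In the unit square,
\[
u_0=2\sin\pi x_1\sin\pi x_2,\qquad g=2\pi^2(1-\cos2\pi x_1\cos2\pi x_2).
\]
Apart from its extreme values, $g$ has the single critical value $2\pi^2$, which corresponds to $m=1/2$. For this volume, $\Gamma$ contains the segment $\Sigma=\{1/4\}\times(0,1/4)$. On $\Sigma$ we have
\[
\gamma=4\pi^3\cos2\pi x_2,\qquad|p_0|^2=2\pi^2\cos^2\pi x_2,\qquad\text{so}\quad\int_\Sigma\frac{|p_0|^4}\gamma=+\infty .
\]
The decomposition \eqref{AP} holds near $\Sigma$ by Lemma \ref{app}, and the proof of \eqref{limsup} is local. Hence \eqref{limsup} holds for profiles supported over a compact segment $\Sigma'\subset\Sigma$, with an arbitrary constant $\bar A$. We take these profiles odd in $z$, so that the term containing $h$ integrates to zero. By Step 1 of that proof with $h=0$, the infimum of $\iint j(f)$ over them is $-\frac16\int_{\Sigma'}|p_0|^4/\gamma$. Let $\Sigma'$ increase to $\Sigma$. Proposition \ref{reduc} then gives
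\[
\eps^{-3}\big(\Lambda(\eps)-\lambda_0-\eps\lambda_1(\chi_0)-\eps^2\lambda_2(\chi_0)\big)\longrightarrow-\infty .
\]
By the same proposition, the expression in parentheses is $o(\eps^2)$. So no expansion of order three exists.
\end{proof}

\subsection{Other domains}

\begin{proposition}
Let $\partial\Omega$ be of class $C^\infty$.
\begin{itemize}
\item[\rm(i)] {\rm(H1)} holds for almost every $m$.
\item[\rm(ii)] The number $m_*=|\{g<\min_{\partial\Omega}g\}|$ is positive. For each $m_1<m_*$, {\rm(H2)} holds for all but finitely many $m\in(0,m_1]$. In particular it holds for all small $m$.
\item[\rm(iii)] If {\rm(H1)} holds, $\partial\Omega$ is connected and $\Omega$ is not a ball, then $p_0\not\equiv0$. So mixing lowers the third coefficient strictly.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By Sard's theorem, the set $\mathcal C$ of excluded levels is negligible. Since $\nabla g\neq0$ almost everywhere, the coarea formula gives $|g^{-1}(\mathcal C)|=0$. This number is also the measure of the set of excluded volumes.

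(ii) The function $g$ vanishes at a maximum point of $u_0$, and it is positive on $\partial\Omega$ by Hopf's lemma. So $m_*>0$. For $\ell<\min_{\partial\Omega}g$, the set $\{g\le\ell\}$ is compact in $\Omega$, and $g$ has finitely many critical values on it \cite{SS}.

(iii) Suppose that $p_0\equiv0$. At a point of $\overline\Gamma\cap\partial\Omega$, the nonzero vector $\nabla u_0$ would be normal to both hypersurfaces, which contradicts transversality. So $\Gamma$ is compact. Since $\partial\Omega$ is connected, a component of $\Gamma$ bounds a domain $\Omega'\Subset\Omega$. Both $u_0$ and $|\nabla u_0|$ are constant on $\partial\Omega'$, and the superharmonic function $u_0$ is larger inside. By Serrin's theorem \cite{Ser}, $\Omega'$ is a ball in which $u_0$ is radial. By analyticity, $u_0$ coincides in $\Omega$ with an entire radial solution of $-\Delta u=\lambda_0u$. Then $\Omega$ is the central nodal domain of this solution, which is a ball.
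\end{proof}

\section{Appendix}

\begin{lemma}\label{app}
Under {\rm(H1)}, the decomposition \eqref{AP} holds with $A\in C(\Omega)$, $|A|\le C\rho^{-1/4}$, $P\in C^\infty(\overline\Omega)$ and $P=|p_0|^2$ on $\Gamma$. Without {\rm(H1)}, it holds near each point of $\Gamma$ where $\nabla g\ne0$, with $A$ and $P$ continuous and $P=|p_0|^2$ on $\Gamma$.
\end{lemma}

\begin{proof}
Write $u_1=u_1(\chi_0)$. The field $\chi_0\nabla u_0$ is bounded. By \eqref{rec} and elliptic regularity, $u_1\in W^{1,t}(\Omega)$ for all $t<\infty$. In particular, $u_1\in C^{0,3/4}(\overline\Omega)$.

Choose $\psi\in C^\infty(\overline\Omega)$ equal to $-\nabla u_0\cdot\nabla g/|\nabla g|^2$ near $\overline\Gamma$. Put
\[
w=u_1-\chi_0\,\psi\,(g-\ell_0),\qquad V=\nabla u_0+\nabla\big(\psi\,(g-\ell_0)\big).
\]
Then $w\in C^{0,3/4}(\overline\Omega)$ and $\nabla u_1+\chi_0\nabla u_0=\nabla w+\chi_0V$. On $\Gamma$ the field $V$ equals $p_0$, which is tangential. Hence $\dive(\chi_0V)=\chi_0\dive V$, and
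\[
-\Delta w=\lambda_0u_1+\lambda_1(\chi_0)u_0+\chi_0\dive V\in L^\infty(\Omega).
\]
So $w\in C^1(\Omega)$. The interior gradient estimate in a ball of radius $\rho/2$ gives $|\nabla w|\le C(\rho^{3/4-1}+\rho)\le C\rho^{-1/4}$. We take $P=\nabla u_0\cdot V$ and $A=\nabla u_0\cdot\nabla w+P/2$. The local statement follows from the same computation, using only interior regularity.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AG} G. Allaire and S. Guti\'errez, Optimal design in small amplitude homogenization, \emph{M2AN Math. Model. Numer. Anal.} 41 (2007), 543--574.
\bibitem{ALT} A. Alvino, P.-L. Lions and G. Trombetti, On optimization problems with prescribed rearrangements, \emph{Nonlinear Anal.} 13 (1989), 185--220.
\bibitem{CD1} J. Casado-D\'iaz, Smoothness properties for the optimal mixture of two isotropic materials: the compliance and eigenvalue problems, \emph{SIAM J. Control Optim.} 53 (2015), 2319--2349.
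\bibitem{CD2} J. Casado-D\'iaz, A characterization result for the existence of a two-phase material minimizing the first eigenvalue, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 34 (2017), 1215--1226.
\bibitem{CDMQ} C. Conca, M. Dambrine, R. Mahadevan and D. Quintero, Minimization of the ground state of the mixture of two conducting materials in a small contrast regime, \emph{Math. Methods Appl. Sci.} 39 (2016), 3549--3564; arXiv:1408.4981.
\bibitem{CLM} C. Conca, A. Laurain and R. Mahadevan, Minimization of the ground state for two phase conductors in low contrast regime, \emph{SIAM J. Appl. Math.} 72 (2012), 1238--1259.
\bibitem{CMS} C. Conca, R. Mahadevan and L. Sanz, An extremal eigenvalue problem for a two-phase conductor in a ball, \emph{Appl. Math. Optim.} 60 (2009), 173--184.
\bibitem{CL} S. Cox and R. Lipton, Extremal eigenvalue problems for two-phase conductors, \emph{Arch. Rational Mech. Anal.} 136 (1996), 101--117.
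\bibitem{GKR} J. Goodman, R. V. Kohn and L. Reyna, Numerical study of a relaxed variational problem from optimal design, \emph{Comput. Methods Appl. Mech. Engrg.} 57 (1986), 107--127.
\bibitem{Lau} A. Laurain, Global minimizer of the ground state for two phase conductors in low contrast regime, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 362--388.
\bibitem{Laz} M. Lazar, Exploring limit behaviour of non-quadratic terms via H-measures. Application to small amplitude homogenisation, arXiv:1502.07493.
\bibitem{MNP} I. Mazari, G. Nadin and Y. Privat, Shape optimization of a weighted two-phase Dirichlet eigenvalue, arXiv:2001.02958.
\bibitem{MY} A. Mohammadi and M. Yousefnezhad, Optimal ground state energy of two-phase conductors, \emph{Electron. J. Differential Equations} 2014, No. 171, 1--8.
\bibitem{MT} F. Murat and L. Tartar, Calcul des variations et homog\'en\'eisation, in \emph{Les m\'ethodes de l'homog\'en\'eisation: th\'eorie et applications en physique}, Eyrolles, Paris, 1985, 319--369.
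\bibitem{Ser} J. Serrin, A symmetry problem in potential theory, \emph{Arch. Rational Mech. Anal.} 43 (1971), 304--318.
\bibitem{SS} J. Sou\v cek and V. Sou\v cek, Morse--Sard theorem for real-analytic functions, \emph{Comment. Math. Univ. Carolinae} 13 (1972), 45--51.
\end{thebibliography}

\end{document}
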